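# A closed-form prescribed time sliding mode control that meets every strictly feasible deadline for input-bounded integrator chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a bounded actuator, a convergence time can be prescribed only if it is at least the worst-case minimum time. This paper shows that one explicit feedback meets every deadline above that limit. The plant is a chain of integrators of any order, with measured state, an uncertain positive gain, and a bounded matched disturbance that the input can dominate. The sliding variable is a rational function of the state and the time-to-go, and it has no gains to tune. Convergence at the deadline remains exact, from the same initial states, when the relay is replaced by a boundary layer of any width. The proof gives a closed-form convex Lyapunov function whose domain is the whole interior of the null-controllable set. A sliding surface that is linear in the state achieves the same domain at order two, and cannot do so at any higher order. Sufficiently fine sampling and sufficiently small noise are tolerated. For three-axis spacecraft reorientation, the design is asymptotically optimal for short maneuvers.

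*Keywords*: prescribed time sliding mode control; input constraints; null-controllable set; control Lyapunov function; spacecraft attitude control.

## 1. Introduction

Rendezvous, docking and capture require a spacecraft to reach an attitude by a given time, using limited torque and in spite of disturbances. Prescribed time control makes this time a design parameter. Song, Wang, Holloway and Krstic [2] achieve it with gains that grow toward the deadline. Chen, Ju, Wang and Li [1] put the time-to-go into a sliding variable, such as $(t_f-t)x_2+\eta x_1$ with $\eta>2$, to reject matched disturbances at any order. They leave input constraints and optimality for future work.

Input constraints have been treated by sufficient conditions. Zhou [3] and Xie and Zhou [4] use bounded linear time-varying feedback, with guarantees for ellipsoids of initial states and sufficiently long deadlines. The higher-order sliding mode controllers of Levant [5] and Ding, Levant and Li [6] are bounded and explicit, but they need suitably chosen gains and are not designed to attain the minimum time. Aldana-López et al. [7] show that measurement noise is a further obstacle for a class of prescribed time algorithms.

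The limit of performance is known from optimal control. Dinuzzo and Ferrara [8] show that the time-optimal relay is also optimal against the worst disturbance, and they compute its switching surface for low orders. Korobov and Sklyar [9] solve the time-optimal problem at every order through the roots of polynomials whose degree grows with the order. This feedback is discontinuous. Haddad and Halder [10] describe the boundary of the reachable set. Weng, Chitour and Mason [11] derive bounded finite-time feedback from value functions, which in general must be computed numerically.

This paper attains the limit with a continuous feedback given by a formula. Its contributions are the following.

1) For a perturbed integrator chain of any order, a rational sliding variable and an explicit convex Lyapunov function are constructed. A single controller meets the deadline from every initial state whose worst-case minimum time is smaller than the deadline (Theorem 2). It needs no root finding or optimization.
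2) A relay on the surface of [1], with the excluded value $\eta=2$, has the same property at order two. At every higher order, all relays on moving hyperplanes and all saturated linear time-varying laws fall short by a fixed margin (Theorem 1).
3) The controller is shown to tolerate small sampling periods and small noise (Theorem 3), and it is applied to short spacecraft maneuvers with limited torque or limited torque derivative (Theorem 4).

Several tools are classical. The exponential transform of a bounded function belongs to the Markov moment problem [12], and it was applied to steering in [9] and [13]. The recursion below is Richards' form of the Schur algorithm [14]. The evaluation of the Lyapunov function follows the pattern of Szegő-type entropy formulas [15], [16] and of entropy-optimal interpolation [17]. The new step is a cost that decreases as the deadline approaches and whose constrained minimum can also be written in closed form.

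Section 2 formulates the problem. Section 3 treats the second-order case, the general case and the implementation. Section 4 treats the spacecraft, and Section 5 concludes.

## 2. Problem statement and preliminaries

*2.1 System dynamics*

Consider the system

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=gu+d,\qquad |u|\le M. \tag{1}$$

**Assumption 1.** The unknown terms satisfy $0<g_m\le g\le g_M$ and $|d|\le K$, where

$$L=g_mM-K>0 .$$

They may depend on the time, the state and the input. A bounded drift is included in $d$.

Solutions are absolutely continuous solutions of the resulting differential inclusion, with $\operatorname{sign}0=[-1,1]$. The choice $g=g_m$, $d=-Ku/M$ is admissible and gives the *weakest plant*

$$\dot x_n=(L/M)u. \tag{2}$$

**Definition 1.** A controller *meets the deadline* $t_f$ from $x(0)$ if, for all admissible $g$ and $d$, every closed-loop solution extends to $[0,t_f)$ and tends to zero as $t\to t_f$.

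**Definition 2.** Let $t^*(x)$ be the minimum time in which the weakest plant can be steered from $x$ to zero. The deadline is *strictly feasible* if $t_f>t^*(x(0))$.

No controller meets a deadline $t_f<t^*(x(0))$, since it would have to do so for (2).

*2.2 Preliminary*

For a time-to-go $\tau>0$ and a function $v$ on $[0,1]$, define

$$z_k(x,\tau)=\frac{(-1)^{k-1}(k-1)!\,x_{n+1-k}}{L\tau^k},\qquad m_k(v)=\int_0^1\sigma^{k-1}v(\sigma)\,d\sigma\qquad(k=1,\dots,n). \tag{3}$$

By Taylor's formula, $\dot x_n=-Lv(t/\tau)$ steers $x$ to zero at time $\tau$ exactly when $m(v)=z(x,\tau)$. Put

$$Z=\{m(v):|v|\le1\},\qquad X(\tau)=\{x:z(x,\tau)\in Z\}.$$

Thus $X(\tau)$ is the null-controllable set of (2) in time $\tau$. The set $Z$ is compact, convex and symmetric, and its interior $Z^\circ$ contains zero.

Identify $p\in\mathbb R^n$ with the polynomial $p(\sigma)=\sum_k p_k\sigma^{k-1}$. Then $p\cdot m(v)=\int_0^1pv$, so the support function of $Z$ is $\int_0^1|p|$. We use four elementary facts.

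- $m(v)\in\partial Z$ if and only if $v=\operatorname{sign}p$ almost everywhere for some $p\ne0$.
- Every point of $Z^\circ$ equals $m(v)$ for some $v$ with $\|v\|_\infty<1$.
- $z(x,\tau)\in Z^\circ$ if and only if $\tau>t^*(x)$. Indeed, an input extended by zero is not of the form $\operatorname{sign}p$, and an interior point stays in $Z$ when $\tau$ is slightly reduced.
- Since $|m_k(v)|\le1/k$, every $x\in X(\tau)$ satisfies

$$|x_i|\le\frac{L\,\tau^{\,n+1-i}}{(n+1-i)!}\qquad(i=1,\dots,n). \tag{4}$$

It is therefore enough to keep $z(x,t_f-t)$ in $Z$. Along a solution, with $\kappa=-\dot\tau$ and $a=\dot x_n/L$, we have

$$\tau\dot z_1=\kappa z_1+a,\qquad \tau\dot z_k=\kappa kz_k-(k-1)z_{k-1}\quad(k\ge2). \tag{5}$$

## 3. Main contribution

*3.1 A second-order system case*

For $n=2$, consider the control law

$$u=-M\operatorname{sign}\big((t_f-t)x_2+2x_1\big). \tag{6}$$

More generally, call a controller a *hyperplane law* if $u\,\xi(t)^Tx\le0$ for some function $\xi:[0,t_f)\to\mathbb R^n\setminus\{0\}$ that does not depend on the initial state. This class contains all relays on linear time-varying surfaces and all saturated linear time-varying feedbacks.

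**Theorem 1.** Let Assumption 1 hold.

(a) For $n=2$, the law (6) meets every strictly feasible deadline.

(b) For each $n\ge3$ there is $\gamma_n\in(0,1)$ such that, for every $t_f$, every hyperplane law misses the deadline from some point of $\gamma_nX(t_f)$.

**Proof.** 1) Let $n=2$ and $\tau=t_f-t$. Put

$$\psi=z_1-2z_2=\frac{\tau x_2+2x_1}{L\tau^2},\qquad H=1-z_1^2-2|\psi| .$$

Evaluating the inputs with one switch shows that $Z^\circ=\{H>0\}$. By (5), $\tau\dot\psi=2\psi+z_1+a$.

Suppose $H>0$. If $\psi>0$, then $a\le-1$, and

$$\tau\dot H=-2(1+z_1)(z_1+a)-4\psi\ge2H .$$

The case $\psi<0$ is symmetric. At almost every time with $\psi=0$ we have $\dot\psi=0$, hence $z_1+a=0$ and $\dot H=0$. So $H$ is nondecreasing, and (4) proves (a).

2) Let $n\ge3$. Consider the plant (2), scaled so that $L=M=t_f=1$. We claim that zero is interior to the convex hull of the points $m(\operatorname{sign}p)$ with $p(0)>0$.

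Otherwise some polynomial $q\neq0$ satisfies $\int_0^1 q\operatorname{sign}p\ge0$ for all such $p$. Take $p=b-\sigma$, and then $p=(\beta-\sigma)(b-\sigma)$ with $\beta\downarrow0$. The two inequalities give $\int_0^1q(\sigma)\operatorname{sign}(b-\sigma)\,d\sigma=0$ for all $b\in(0,1)$. Differentiating in $b$ yields $q=0$, a contradiction.

Choose finitely many such polynomials $p^j$ for which zero is still interior to the hull. Let $x^j(t)$ be a closed-loop trajectory, with input $u^j$, that starts at $z=\gamma\,m(\operatorname{sign}p^j)$. The inputs are bounded, so there are $t_0,\beta>0$, independent of the controller, such that for $t\le t_0$ and all $\gamma$ close to one:

- $p^j(t)\ge\beta$ for every $j$;
- zero is interior to the convex hull of the points $x^j(t)$.

At each such time, some $j$ has $\xi(t)^Tx^j(t)<0$, and hence $u^j(t)\ge0$. If all these trajectories meet the deadline, then $m(-u^j)=\gamma\,m(\operatorname{sign}p^j)$. It follows that

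$$\beta t_0\le\sum_j\int_0^1\big(|p^j|+p^ju^j\big)\,dt=(1-\gamma)\sum_j\int_0^1|p^j|\,dt .$$

This fails for $\gamma$ close to one, which proves (b). ∎

Part (b) is a finite-horizon counterpart of Fuller's obstruction to global stabilization by linear time-invariant switching [18]. It shows that the surface must be curved from order three on.

*3.2 A general high-order system case*

Starting from

$$F_0(\zeta)=\exp\Big(-\frac12\sum_{k=1}^nz_k(1-\zeta^2)^k\Big), \tag{7}$$

compute for $k=1,\dots,n$, as power series at $\zeta=1$,

$$\alpha_k=F_{k-1}'(1),\qquad r_k=\frac{1+\alpha_k}{1-\alpha_k},\qquad F_k=\frac{\zeta F_{k-1}-1}{r_k(\zeta-F_{k-1})}. \tag{8}$$

The recursion is stopped if some $|\alpha_k|\ge1$. Otherwise the singularity of $F_k$ at $1$ is removable, and $F_k(1)=1$. Put

$$P_k=\prod_{j=k}^nr_j^{(-1)^{n-j}},\qquad Q_k=\prod_{j=k}^nr_j,\qquad A=\sum_{k=1}^nP_k,\qquad B=\sum_{k=1}^n\frac1{P_k}.$$

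The sliding variable is

$$s=(A-B)\Big(1+\sum_{k=1}^n\big(Q_k+Q_k^{-1}\big)\Big). \tag{9}$$

With $z=z(x,t_f-t)$, the control law is

$$u=-M\operatorname{sat}(s/\varepsilon). \tag{10}$$

Here $\operatorname{sat}$ is the unit saturation and $\varepsilon\ge0$ is arbitrary. For $\varepsilon=0$, (10) means $u=-M\operatorname{sign}s$.

To define the Lyapunov function, let $A_+=\max(A,B)$ and $A_-=\min(A,B)$, and set

$$y=\frac{1+\sqrt{1+4A_+(A_-+1)}}{2(A_-+1)},\qquad V=4\Big(\frac{A_+}{y}-n\Big)-2\ln y+2\sum_{k=1}^n\ln(1-\alpha_k^2). \tag{11}$$

Finally, let $c_\varepsilon=g_mM\varepsilon/(2L)$.

**Theorem 2.** Let Assumption 1 hold, and let $n\ge1$ and $\varepsilon\ge0$.

(a) $z\in Z^\circ$ if and only if $|\alpha_k|<1$ for all $k$. The variable $s$ is a rational function of $z$ with no pole in $Z^\circ$.

(b) $V$ is convex, continuously differentiable and positive definite on $Z^\circ$, and it tends to infinity at $\partial Z$.

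(c) The law (10) meets every strictly feasible deadline. Every solution satisfies (4) with $\tau=t_f-t$, and

$$V(z(t))\le c_\varepsilon+\big(V(z(0))-c_\varepsilon\big)\sqrt{1-t/t_f}\qquad(0\le t<t_f). \tag{12}$$

**Proof.** We will show that $V(z)$ is the minimum, subject to $m(v)=z$, of

$$I(v)=\int_0^1\rho(\sigma)\,\ell(v(\sigma))\,d\sigma,\qquad \rho(\sigma)=\frac{\sigma^{1/2}}{(1-\sigma)^{3/2}},\qquad \ell(v)=-\frac2\pi\ln\cos\frac{\pi v}2. \tag{13}$$

The function $\ell$ is convex on $(-1,1)$, with $\ell'(v)=\tan(\pi v/2)$. There are seven parts. The first two are classical and are included for completeness.

1) *Inputs as phases.* For $|v|\le1$ and $\operatorname{Re}\zeta>0$, define

$$\Lambda_v(\zeta)=-\frac12\int_0^1\frac{(1-\zeta^2)\,v(\sigma)}{1-(1-\zeta^2)\sigma}\,d\sigma
=\int_0^\infty v\Big(\frac1{1+\omega^2}\Big)\Big(\frac{\omega}{\omega^2+1}-\frac{\omega}{\omega^2+\zeta^2}\Big)d\omega .$$

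Here and below, $\sigma=1/(1+\omega^2)$. The second expression shows that $\operatorname{Im}\Lambda_v$ is the Poisson integral of the odd boundary function that equals $\frac\pi2v(\sigma)$ at $\zeta=\mathrm i\omega$, $\omega>0$. In particular, $|\operatorname{Im}\Lambda_v|\le\frac\pi2\|v\|_\infty$.

The first expression gives $\Lambda_v=-\frac12\sum_{k\ge1}m_k(v)(1-\zeta^2)^k$ near $\zeta=1$. Hence

$$m(v)=z\iff e^{\Lambda_v}-F_0=O\big((\zeta-1)^{n+1}\big). \tag{14}$$

2) *Interior points have $|\alpha_k|<1$.* The last equation of (8) has the equivalent forms

$$F_{k-1}=\frac{r_k\zeta F_k+1}{r_kF_k+\zeta},\qquad \frac{F_{k-1}-1}{F_{k-1}+1}=\frac{\zeta-1}{\zeta+1}\cdot\frac{r_kF_k-1}{r_kF_k+1}. \tag{15}$$

Each step of (8) uses up one order of the Taylor expansion, and each step of (15) restores one. So $\alpha_1,\dots,\alpha_n$ depend only on the Taylor polynomial of $F_0$ of order $n$.

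Let $z\in Z^\circ$, and write $z=m(v)$ with $\|v\|_\infty<1$. By (14), we may run the recursion from $e^{\Lambda_v}$, which has positive real part in the right half-plane. Suppose that $F_{k-1}$ is holomorphic there with positive real part. By the Schwarz lemma,

$$f=\frac{\zeta+1}{\zeta-1}\cdot\frac{F_{k-1}-1}{F_{k-1}+1}$$

satisfies $|f|\le1$, and $f(1)=\alpha_k$.

If $|\alpha_k|=1$, then $f\equiv\pm1$ and $F_{k-1}=\zeta^{\pm1}$. By (15), $e^{\Lambda_v}$ is then an odd real rational function. Its argument on the imaginary axis is $\pm\pi/2$ except at finitely many points, which contradicts $\|v\|_\infty<1$. Thus $|\alpha_k|<1$ and $|f|<1$, so $r_kF_k=(1+f)/(1-f)$ has positive real part. The induction continues.

3) *An explicit input.* Now suppose that $|\alpha_k|<1$ for all $k$. Replacing $z$ by $-z$ replaces every $F_k$ and $r_k$ by its reciprocal. It exchanges $A$ and $B$, changes the sign of $s$, and preserves $V$. We therefore assume $A\ge B$. Then $y\ge1$, and

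$$(B+1)y^2-y-A=0. \tag{16}$$

Define real polynomials by

$$N_n=1+(y-1)\zeta,\quad D_n=y,\qquad N_{k-1}=r_k\zeta N_k+D_k,\quad D_{k-1}=r_kN_k+\zeta D_k. \tag{17}$$

Direct multiplication gives

$$\operatorname{Re}(N_{k-1}\overline{D_{k-1}})=\big(r_k^2|N_k|^2+|D_k|^2\big)\operatorname{Re}\zeta+r_k(1+|\zeta|^2)\operatorname{Re}(N_k\overline{D_k}).$$

Hence $\operatorname{Re}(N_k\overline{D_k})>0$ for $\operatorname{Re}\zeta\ge0$, and neither polynomial vanishes there. On the imaginary axis,

$$\operatorname{Re}(N_0\overline{D_0})(\mathrm i\omega)=yQ_1(1+\omega^2)^n. \tag{18}$$

The quotients $N_k/D_k$ obey (15), and $N_n(1)/D_n(1)=1=F_n(1)$. Thus $N_0/D_0-F_0=O((\zeta-1)^{n+1})$. Put

$$v_z(\sigma)=\frac2\pi\arg\frac{N_0(\mathrm i\omega)}{D_0(\mathrm i\omega)}\in(-1,1),\qquad\omega>0 .$$

The bounded harmonic function $\arg(N_0/D_0)$ is the Poisson integral of its boundary values. Both $\log(N_0/D_0)$ and $\Lambda_{v_z}$ vanish at $1$, so they coincide. By (14), $m(v_z)=z$. Since $|v_z|<1$, the point $z$ is interior.

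The Taylor coefficients of $F_0$ are polynomials in $z$, and (8) and (9) require division only by the numbers $1\pm\alpha_k$. This completes (a).

4) *The input satisfies the optimality condition.* Put

$$\lambda_k=\frac{N_k'(0)}{N_k(0)},\qquad\tilde\lambda_k=\frac{D_k'(0)}{D_k(0)},\qquad b_k=\frac{r_kN_k(0)}{D_k(0)} .$$

From (17),

$$\lambda_{k-1}=\tilde\lambda_k+b_k,\qquad\tilde\lambda_{k-1}=\lambda_k+1/b_k,\qquad b_{k-1}=r_{k-1}/b_k ,$$

with $\lambda_n=y-1$, $\tilde\lambda_n=0$ and $b_n=r_n/y$. The third relation gives $b_k^{(-1)^{n-k}}=P_k/y$. Summing the first two relations alternately, we find that $\lambda_0$ and $\tilde\lambda_0$ are, in some order, $A/y$ and $y-1+By$. These are equal by (16), so

$$\lambda_0=\tilde\lambda_0=A/y. \tag{19}$$

Also from (17), $\deg N_0\le n+1$ and $\deg D_0\le n$. The coefficients of these powers are $(y-1)Q_1$ and $y+(y-1)\sum_kQ_k$, respectively.

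It follows that $\operatorname{Im}(N_0\overline{D_0})(\mathrm i\omega)$ is an odd polynomial in $\omega$ of degree at most $2n+1$. By (19), it has no linear term. Dividing by (18) gives

$$\tan\frac{\pi v_z}2=\frac{\omega^3R(\omega^2)}{(1+\omega^2)^n},\qquad\deg R\le n-1 .$$

Let $p_z(\sigma)=\sigma^{n-1}R((1-\sigma)/\sigma)$, a polynomial of degree at most $n-1$. Since $\rho=1/(\omega^3\sigma)$, we obtain

$$\rho\,\ell'(v_z)=p_z,\qquad p_z(0)=(y-1)\Big(1+\Big(1-\frac1y\Big)\sum_kQ_k\Big). \tag{20}$$

The value $p_z(0)$ is the product of the two leading coefficients divided by $yQ_1$. Equation (16) gives $A-B=(y-1)((B+1)y+B)$. Comparing (20) with (9), we conclude that

$$\operatorname{sign}s=\operatorname{sign}p_z(0),\qquad |s|\ge|p_z(0)|. \tag{21}$$

For $A<B$, set $v_z=-v_{-z}$ and $p_z=-p_{-z}$. On $A=B$ the two definitions agree, because there $N_n/D_n=1$, and inverting all $r_k$ inverts $N_0/D_0$. Hence $p_z$ is continuous on $Z^\circ$. The first identity of (20) and both relations (21) hold throughout $Z^\circ$.

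5) *The cost equals $V$.* Again let $A\ge B$, and put

$$h(\zeta)=\ln\left|\frac{N_0(\zeta)D_0(\zeta)}{yQ_1(1+\zeta)^{2n}}\right| .$$

By (18), $h(\mathrm i\omega)=-\ln\cos(\pi v_z/2)\ge0$ and $h(0)=0$. Up to a constant, $h$ is a finite linear combination of functions $\ln|\zeta-\zeta_j|$ with $\operatorname{Re}\zeta_j<0$. It therefore equals its Poisson integral:

$$h(b)=\frac2\pi\int_0^\infty\frac{b\,h(\mathrm i\omega)}{b^2+\omega^2}\,d\omega\qquad(b>0).$$

Divide by $b$ and let $b\downarrow0$. Monotone convergence gives $h'(0)=\frac2\pi\int_0^\infty h(\mathrm i\omega)\omega^{-2}d\omega$, where the derivative is taken along the real axis. Since $\rho\,|d\sigma|=2\big(\omega^{-2}-(1+\omega^2)^{-1}\big)d\omega$, we get

$$I(v_z)=2h'(0)-2h(1).$$

By (19), $h'(0)=2A/y-2n$. By (17), $N_0(1)=D_0(1)=y\prod_k(1+r_k)$. As $4r_k/(1+r_k)^2=1-\alpha_k^2$, this gives

$$h(1)=\ln y-\sum_k\ln(1-\alpha_k^2).$$

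Thus $I(v_z)=V(z)$.

6) *Properties of $V$.* By the convexity of $\ell$ and (20), every $v$ with $|v|<1$ satisfies

$$I(v)\ge V(z)+p_z\cdot(m(v)-z).$$

So $v_z$ is the minimizer, and $V(z')\ge V(z)+p_z\cdot(z'-z)$ on $Z^\circ$. Since $p_z$ is continuous, $V$ is convex and continuously differentiable, with $\nabla V=p_z$. Formula (11) gives $V(0)=0$. For $z\ne0$ we have $v_z\not\equiv0$, so $V(z)>0$.

Let $z^j$ tend to a boundary point with supporting polynomial $q\ne0$. Then $\int_0^1(|q|-qv_{z^j})\to0$, so $|v_{z^j}|\to1$ in measure. Fatou's lemma gives $V(z^j)\to\infty$. This proves (b), and it shows that the sublevel sets of $V$ are compact in $Z^\circ$.

7) *The derivative of $V$.* Write $p=p_z$ and $v=v_z$, and let primes denote derivatives in $\sigma$. By (5),

$$\tau\dot V=a\,p(0)-\int_0^1v\,\big((1-\kappa\sigma)p\big)'\,d\sigma .$$

On $(0,1)$, the relation (20) cancels the terms containing $v'$ in the following derivative:

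$$\Big[(1-\kappa\sigma)\big(vp-\rho\,\ell(v)\big)\Big]'=v\big((1-\kappa\sigma)p\big)'-\Big(\frac1{2\sigma}+\frac{3(1-\kappa)}{2(1-\sigma)}\Big)\rho\,\ell(v).$$

We have $v=\frac2\pi\arctan(p/\rho)$ and $\rho\,\ell(v)=\frac\rho\pi\ln(1+p^2/\rho^2)$. So the expression in square brackets tends to $|p(0)|$ as $\sigma\to0$, and to zero as $\sigma\to1$. Both terms on the right are integrable. Integration yields the identity

$$\tau\dot V=|p(0)|+a\,p(0)-\int_0^1\Big(\frac1{2\sigma}+\frac{3(1-\kappa)}{2(1-\sigma)}\Big)\rho\,\ell(v)\,d\sigma. \tag{22}$$

For $\kappa\le1$, the integral is at least $V/2$.

Now apply (10). For $\varepsilon>0$, the relations (21) and $L+K=g_mM$ give

$$|p(0)|+a\,p(0)\le\frac{g_mM}L\,|p(0)|\,\max\Big(0,\,1-\frac{|p(0)|}\varepsilon\Big)\le\frac{c_\varepsilon}2. \tag{23}$$

For $\varepsilon=0$, the left side is at most $0=c_0/2$. With $\tau=t_f-t$ we have $\kappa=1$, and therefore

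$$(t_f-t)\dot V\le-\tfrac12(V-c_\varepsilon).$$

This integrates to (12).

A strictly feasible deadline means $z(0)\in Z^\circ$. While $z\in Z^\circ$, the closed-loop inclusion is upper semicontinuous with compact convex values, so solutions exist locally. By (12), $z$ stays in a compact subset of $Z^\circ$. Every solution therefore extends to $[0,t_f)$, and (4) gives $x(t)\to0$. ∎

**Remark 1.** Only Taylor polynomials of order $n$ are needed in (8). If the numerator and denominator of $F_k$ are stored separately, the law takes $O(n^2)$ arithmetic operations. The first coefficients are

$$\alpha_1=z_1,\qquad\alpha_2=\frac{2z_1-4z_2}{1-\alpha_1^2},\qquad\alpha_3=\frac1{1-\alpha_2^2}\Big(\frac{3z_1-16z_2+16z_3-z_1^3/3}{1-\alpha_1^2}+\alpha_1\alpha_2^2\Big).$$

For $x=(x_1,0,\dots,0)$, all coefficients vanish except $\alpha_n=4^{n-1}(n-1)!\,x_1/(L\tau^n)$. Thus (a) recovers the classical rest-to-rest minimum time. For $n=2$, the sliding surface is $r_2^2=r_1$, and its tangent at the origin is the surface of [1] with $\eta=8/3$.

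**Remark 2.** For $\varepsilon>0$, the feedback is locally Lipschitz on its domain, although its slope is unbounded near the deadline. After $t_f$, the relay $u=-M\operatorname{sign}x_n$ keeps $x=0$.

For $n\ge2$, no continuous feedback can also cover all states with $t^*(x(0))=t_f$. At a boundary point $m(\operatorname{sign}p)$ with $p(0)\neq0$, the input of (2) is unique, so the initial control must be $-M\operatorname{sign}p(0)$. The choices $p=\sigma\pm\beta$ with $\beta\downarrow0$ then demand opposite values at the same limit point.

*3.3 A practical high-order system case*

With a finite sampling frequency, the time-to-go cannot decrease to zero. As in [1], we modify the law near the deadline. Here it suffices to freeze the time-to-go:

$$\tau(t)=\max(t_f-t,\delta),\qquad0<\delta\le t_f .$$

At sampling instants $0=t_0<t_1<\cdots$, with $t_j\to\infty$, the law (10) is evaluated at $\hat z=z(x(t_j)+\nu(t_j),\tau(t_j))$, where $\nu$ is the measurement error. The input is held until the next instant.

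**Theorem 3.** Let Assumption 1 hold. For every $c>c_\varepsilon$ there is $\mu>0$, independent of $t_f$ and $\delta$, with the following property. Suppose that $z(0)\in Z^\circ$, that $V(z(0))\le c$, and that

$$t_{j+1}-t_j\le\mu\,\tau(t_j),\qquad|\nu_i(t_j)|\le\mu L\,\tau(t_j)^{n+1-i}.$$

Then the sampled controller is always defined, and $V(z(t))\le c$ for all $t\ge0$. In particular, (4) holds with $\tau=\delta$ for all $t\ge t_f-\delta$.

**Proof.** Consider an interval $[0,\bar t\,]$ on which $V\le c+1$. We have $0\le\kappa\le1$ and $|a|\le\bar a=(g_MM+K)/L$, so $\tau\dot z$ is bounded by (5). For $\mu\le1/2$, we also have $\tau(t)\ge\tau(t_j)/2$ on $[t_j,t_{j+1}]$. Hence $|\hat z-z(t)|\le C\mu$, where $C$ depends only on $n$ and $\bar a$.

The function $p_z(0)$ is uniformly continuous near the compact set $\{V\le c+1\}$. For small $\mu$, it follows that $\hat z\in Z^\circ$ and

$$|p_{\hat z}(0)-p_z(0)|\le\frac{c-c_\varepsilon}{2(1+\bar a)} .$$

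Inequality (23) holds at $\hat z$, so $|p_z(0)|+a\,p_z(0)\le c/2$. By (22), $\tau\dot V\le(c-V)/2$. Thus $V\le c$ on $[0,\bar t\,]$, and by continuity the level $c+1$ is never reached. ∎

**Remark 3.** Every strictly feasible initial state is covered by some $c$, but $\mu$ depends on $c$. For a small constant sampling period $\Delta t$ and noise within the stated bounds, take $\delta=\Delta t/\mu$. The error from the deadline onward is then $|x_i|=O(\Delta t^{\,n+1-i})$, the usual accuracy of an $n$-th order sliding mode [5].

## 4. Applications to the spacecraft attitude control

Consider a rigid spacecraft with quaternion $q=(q_v,q_4)$, angular velocity $w$ and inertia $J=\operatorname{diag}(J_1,J_2,J_3)$:

$$\dot q_v=\tfrac12T(q)w,\qquad\dot q_4=-\tfrac12q_v^Tw,\qquad J\dot w=-w^\times Jw+U+U_d ,$$

where $T(q)=q_4I_3+q_v^\times$. Fix $n\ge2$. The input is $u=U^{(n-2)}$, the matched disturbance is $d=U_d^{(n-2)}$, and

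$$|u_i|\le M_i,\qquad|d_i|\le K_i<M_i .$$

So $n=2$ describes a torque limit, and $n=3$ describes a torque-rate limit without a separate limit on the torque.

For motion confined to one principal axis, the rotation angle satisfies (1) exactly, and Theorem 2 applies at any angle.

For three-axis motion to the target $q=(0,0,0,1)$, use $e=2q_v$ on the hemisphere $q_4>0$. Assume that $x^i=(e_i,\dot e_i,\dots,e_i^{(n-1)})$ is measured, and require $x^i\to0$ for $i=1,2,3$. Put $L_i=(M_i-K_i)/J_i$. Let $\mathcal X_\lambda$ be the set of states for which each $x^i$ lies in the set $X(t_f)$ formed with $L=\lambda L_i$.

**Theorem 4.** There are $C,\bar t>0$ such that the following holds for $t_f\le\bar t$ and $\theta=Ct_f^n$. The law (10), applied to each axis with $M=M_i$ and $L=(1-\theta)L_i$, meets the deadline from the interior of $\mathcal X_{1-\theta}$. No controller meets it from a state outside $\mathcal X_{1+\theta}$.

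**Proof.** 1) Near the target, $w=T(q)^{-1}\dot e$. Hence $U+U_d$ equals $JT(q)^{-1}\ddot e$ plus a quadratic form in $\dot e$ whose coefficients are smooth in $e$. Differentiating $n-2$ times gives

$$e^{(n)}=J^{-1}(u+d)+\Delta .$$

The remainder $\Delta$ is $(T(q)-I_3)J^{-1}(u+d)$ plus finitely many further terms. Each of these is a smooth function of $e$ times a product of at least two derivatives of $e$, whose positive orders add up to $n$.

Let $\bar L=1+\max_iL_i$, and consider the box $|e_i^{(j)}|\le\bar L\,t_f^{\,n-j}$, $0\le j<n$. On this box, $T(q)-I_3$ and each of the products are $O(t_f^n)$. Choose $C$ and $\bar t$ so that $|\Delta_i|\le\theta L_i$ on the box, with $\theta<1$ and $\theta L_i<1$.

2) While all three normalized states lie in $Z^\circ$, the state is in the box by (4). Each axis then satisfies Assumption 1 with $g=1/J_i$, $K=K_i/J_i+\theta L_i$ and $L=(1-\theta)L_i$. Inequality (12) keeps each axis away from $\partial Z$, so the deadline is met.

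3) Take $d_i=-K_iu_i/M_i$. In the box we have $|e_i^{(n)}|\le(1+\theta)L_i<\bar L$. A trajectory that reaches the target at $t_f$ therefore stays in the box when it is followed backward to $t=0$. The bound on $e_i^{(n)}$ holds on the whole interval, so the initial state lies in $\mathcal X_{1+\theta}$. ∎

## 5. Conclusion

For an integrator chain of any order, with a bounded input that dominates a bounded matched disturbance, one rational sliding variable meets every deadline above the worst-case minimum time. The feedback can be continuous before the deadline, and an explicit convex Lyapunov function certifies it on the whole interior of the null-controllable set. Hyperplane laws cannot achieve this from order three on. For three-axis attitude control, optimality has been proved only asymptotically for short maneuvers. Large-angle maneuvers and simultaneous limits on several derivatives remain to be studied.
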